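# GENERAL-SUM GAMES WITH A PŁ PLAYER: TWO OUTER VARIABLES ARE EASY, THREE PUT THE CONDITION NUMBER IN THE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Polyak–Łojasiewicz (PŁ) condition often replaces strong concavity for the inner player of a minimax problem, and in zero-sum games this costs only polynomial factors. We determine the cost when the outer player has a loss of its own. The outer player chooses $d_1$ variables in a box. The inner player, of arbitrary dimension, maximizes a smooth, uniformly PŁ objective with condition number $\kappa$. For $d_1\le2$, a deterministic method finds an $\epsilon$-equilibrium with $\widetilde{\mathcal O}(\kappa^4\epsilon^{-2})$ exact gradient queries. For every fixed $d_1\ge3$, large $\kappa$ and small $\epsilon$, the worst-case randomized query complexity is $\epsilon^{-\Theta(\kappa d_1)}$. Under strong concavity, the exponent does not depend on $\kappa$. Our lower bounds use an unconstrained inner variable. They hold for a strongly convex quadratic outer loss, and also for games within $\sqrt\epsilon$ of zero-sum. For $d_1=3$ the problem is PPAD-hard with polynomially bounded $\kappa$ and $1/\epsilon$. The cause is geometric: a PŁ objective can force every $\epsilon$-accurate best-response map to have Lipschitz constant $\epsilon^{-\Omega(\kappa)}$.

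## 1 INTRODUCTION

A uniform PŁ condition makes minimax problems tractable without inner concavity. Nouiehed et al. (2019) proved this for smooth objectives. The ZOFOSGDA paper (Anonymous, 2027) extends it to a nonsmooth outer variable, a constrained inner variable and hybrid stochastic oracles. Such results suggest that a PŁ player is essentially a strongly concave one. Indeed, the inner problem in the benchmark of that paper becomes strongly concave after a change of coordinates.

These analyses rest on a consequence of the zero-sum structure: the outer gradient is the same at all inner maximizers (Anonymous, 2027, Lemma D.3). The shape of the set of maximizers therefore never matters. Yet some of the motivating applications give the players different objectives. Examples are the non-saturating generator loss (Goodfellow et al., 2014) and non-zero-sum adversarial training (Robey et al., 2024). The outer player then cares which maximizer is chosen.

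General-sum games contain Brouwer's problem in the outer variable, so exponential dependence on $d_1$ is expected. Against a strongly concave player this is the only obstacle. The best response is $\kappa$-Lipschitz, and grid search takes $\mathrm{poly}(\kappa,1/\epsilon)$ queries for each fixed $d_1$. We ask whether the same is true against a PŁ player.

**Table 1:** Query complexity for fixed $d_1$ and unrestricted inner dimension. The last row requires large $\kappa$ and small $\epsilon\le\kappa^{-4}$.

| Game | Inner objective | $d_1$ | Queries | Ref. |
|---|---|---|---|---|
| zero-sum | PŁ | any | $\mathrm{poly}(\kappa,1/\epsilon)$ | Nouiehed et al. (2019); Anonymous (2027) |
| general-sum | strongly concave | any | $\widetilde{\mathcal O}(\kappa(\kappa/\epsilon)^{d_1})$ | grid search |
| general-sum | PŁ | $\le2$ | $\widetilde{\mathcal O}(\kappa^4\epsilon^{-2})$ | Theorem 5.1 |
| general-sum | PŁ | $\ge3$ | $\epsilon^{-\Theta(\kappa d_1)}$ | Theorem 5.3 |

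We make three contributions.

1. We give a polynomial method for $d_1\le2$, on any closed convex inner domain and with exact inner gradients. It extends to Goldstein stationarity for a nonsmooth outer loss observed through stochastic function values.

2. For fixed $d_1\ge3$, large $\kappa$ and small $\epsilon$, we prove upper and lower bounds that match up to an absolute constant in the exponent. We also prove PPAD-hardness for $d_1=3$. The hard instances satisfy the classical, unconstrained PŁ inequality.

3. For large $\kappa$ and small $\epsilon$, the best worst-case Lipschitz constant of an $\epsilon$-accurate response map is $\epsilon^{-\Theta(\kappa)}$, already for $d_1=2$. Thus the worst-case sensitivity of unrolled gradient ascent is shared by every inner solver.

## 2 Related Work

### 2.1 PŁ GEOMETRY

Gradient descent minimizes a PŁ function in $\mathcal O(\kappa\log(1/\epsilon))$ steps (Karimi et al., 2016), and Yue et al. (2023) gave a matching lower bound. The length of a gradient trajectory exceeds the distance to the solution set by at most a polynomial factor in $\kappa$ (Gupta et al., 2021). Boumal et al. (2026) showed that $C^\infty$ globally PŁ functions on Euclidean space are nonlinear least-squares objectives. We need quantitative information of another kind, about paths *inside* the solution set when only the gradient is known to be Lipschitz.

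### 2.2 EQUILIBRIUM COMPUTATION

Pan & Li (2026) prove polynomial lower bounds for zero-sum nonconvex–PŁ problems. Without PŁ, zero-sum stationarity is PPAD-hard and needs exponentially many queries (Bernasconi & Castiglioni, 2026; Bernasconi et al., 2026). Both players are high-dimensional in those constructions. Chao & Etesami (2026) study gradient methods for general-sum games in which every player satisfies a PŁ condition, and give cases where standard methods fail. Our lower bound applies to all algorithms, with one PŁ player and one three-dimensional strongly convex player.

## 3 PRELIMINARIES

### 3.1 NOTATIONS

Norms are Euclidean unless marked, $\mathcal P_Z$ is the projection onto $Z$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. The *slope* of a differentiable function $h$ on a closed convex set $Z$ is
$$\operatorname{sl}h(z):=\operatorname{dist}(-\nabla h(z),N_Z(z))=\sup_{w\in Z\setminus\{z\}}\frac{\langle-\nabla h(z),w-z\rangle_+}{\|w-z\|},$$
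where $N_Z$ is the normal cone. Squared slopes add over the factors of a product set. We fix the step function $\sigma$ equal to $0$ on $(-\infty,0]$, to $3t^2-2t^3$ on $[0,1]$, and to $1$ on $[1,\infty)$.

### 3.2 PROBLEM SETTING AND ASSUMPTIONS

Let $\mathcal X=[-1,1]^{d_1}$, let $\mathcal Y\subseteq\mathbb R^{d_2}$ be closed and convex, and let $y_0\in\mathcal Y$ be given. The two players simultaneously solve
$$\min_{x\in\mathcal X}g(x,y),\qquad\max_{y\in\mathcal Y}f(x,y).$$
The zero-sum case is $g=f$. Put $\Delta(x,y):=\sup_{y'\in\mathcal Y}f(x,y')-f(x,y)$ and
$$\mathcal G_x:=x-\mathcal P_{\mathcal X}(x-\nabla_xg),\qquad\mathcal G_y:=\mathcal P_{\mathcal Y}(y+\nabla_yf)-y.$$

**Assumption 3.1.** The maps $\nabla_xg$ and $\nabla_yf$ are $1$-Lipschitz on $\mathcal X\times\mathcal Y$, and $\Delta(x,y_0)\le1$ for all $x\in\mathcal X$.

**Assumption 3.2 (Uniform projected-PŁ condition).** For some $\kappa\ge1$, we have $\frac12\|\mathcal G_y\|^2\ge\Delta/\kappa$ on $\mathcal X\times\mathcal Y$.

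This is the condition of Anonymous (2027) at unit step size. For $\mathcal Y=\mathbb R^{d_2}$ it is the classical PŁ inequality. Unlike that paper, we do not require $\mathcal Y$ to be compact.

### 3.3 Background on Discrete Fixed Points

A *labeling* is a map $\lambda:\{0,\dots,N-1\}^k\to\{-1,0,1\}^k$ such that $p+\lambda(p)$ always lies in the grid. A *solution* is a set of vertices of one unit cube whose labels have $0$ in their convex hull. We use two known results.

**Fact 3.3 (Chen & Teng, 2007, Theorem 2.2).** Consider labelings whose values are $0$ or signed coordinate vectors, with no two opposite nonzero labels in a unit cube. For $k\ge2$ and large $N$, a randomized algorithm needs $(N/C^k)^{k-1}$ expected queries in the worst case to find a zero label.

For these labelings, every solution contains a zero label.

**Fact 3.4 (Chen & Deng, 2009).** For $k=2$, $N=2^n$ and a labeling given by a circuit, finding a solution is PPAD-hard.

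This is their three-color problem, with the colors written as $(1,0)$, $(0,1)$ and $(-1,-1)$.

## 4 Proposed Method

### 4.1 Equilibrium Criterion

**Definition 4.1.** A pair $(x,y)$ is an *$\epsilon$-equilibrium* if $\|\mathcal G_x\|\le\epsilon$ and $\|\mathcal G_y\|\le\epsilon$. A query returns $f,g,\nabla_xg,\nabla_yf$ at one point. Let $Q(d_1,\kappa,\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-equilibrium, with probability at least $2/3$, on every instance satisfying Assumptions 3.1 and 3.2. The inner dimension and domain are arbitrary and known.

### 4.2 Inner Ascent

An *ascent step at $x$* maps $y$ to $S_x(y):=y+\mathcal G_y(x,y)$.

**Lemma 4.2.** *Under Assumptions 3.1 and 3.2, let $0<\zeta\le1$ and $m:=\lceil\kappa\ln(4\kappa)\rceil$.*

1. *After $\lceil\kappa\ln(2/\zeta^2)\rceil$ ascent steps from $y_0$, we have $\|\mathcal G_y\|\le\zeta$.*
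2. *From a point with $\|\mathcal G_y\|\le2\zeta$, $m$ steps give $\|\mathcal G_y\|\le\zeta$ and move $y$ by at most $2\zeta\sqrt{\kappa m}$.*
3. *$\|S_x(y)-S_{x'}(y')\|\le2\|y-y'\|+\|x-x'\|$.*

### 4.3 The Column Bisection Method

Let $d_1=2$. The case $d_1=1$ follows by adding a dummy coordinate. Lemma 4.2 lets us follow an inner maximizer cheaply along a vertical line. Different lines may follow very different maximizers, so we compare them only through a parity. Bisection on a parity or degree goes back to Hirsch et al. (1989); see also Chen & Deng (2008).

Call a pair $(x,y)$ *$i$-positive* if $(\mathcal G_x)_i>0$ or $x_i=1$. Give it color $0$ if it is not $2$-positive, color $1$ if it is $2$-positive but not $1$-positive, and color $2$ otherwise.

**Algorithm 1** (Column bisection)

Set $\zeta=\epsilon/(48\sqrt{\kappa m})$, $M=\lceil2/\zeta\rceil$, $m_0=\lceil\kappa\ln(2/\zeta^2)\rceil$ and $T=m_0+Mm$.

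1. The *column at $a\in[-1,1]$* consists of the pairs $(x^j,y^j)$, $0\le j\le M$, with $x^j=(a,-1+2j/M)$. Obtain $y^0$ from $y_0$ by $m_0$ ascent steps at $x^0$. Obtain $y^j$ from $y^{j-1}$ by $m$ steps at $x^j$.
2. The *parity* of a column is the parity of the number of consecutive pairs with colors $\{0,1\}$.
3. Start with the columns at $-1$ and $1$. Bisect, keeping two columns of different parity, until their abscissas are within $\zeta2^{-T}$.
4. Join equal rows of the two columns and add a diagonal to each quadrilateral. Return a vertex of a triangle that has all three colors.

## 5 Complexity Guarantees

The proofs are in Appendices C–E.

**Theorem 5.1 (Two outer variables).** *Let $d_1\le2$ and $0<\epsilon\le1$. Under Assumptions 3.1 and 3.2, Algorithm 1 returns an $\epsilon$-equilibrium after $\widetilde{\mathcal O}(\kappa^4\epsilon^{-2})$ queries. This remains true if each outer gradient has an error of norm at most $\epsilon/4$.*

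**Corollary 5.2 (Nonsmooth outer loss).** *Let $d_1\le2$, and let $f$ be as above, with exact gradients. Let $g=\mathbb E\,g(\cdot\,;\xi)$, where $g(\cdot\,;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$ and $\mathbb EL(\xi)^2\le L^2$. Put $\gamma=\delta/(2L)$. With $\mathrm{poly}(\kappa,L,1/\delta,1/\epsilon)$ inner gradients and two-point evaluations of $g(\cdot\,;\xi)$, one finds with probability at least $2/3$ a pair satisfying*
$$\|\mathcal G_y\|\le\epsilon,\qquad\gamma^{-1}\|x-\mathcal P_{\mathcal X}(x-\gamma h)\|\le\epsilon$$
*for some $h$ in the Goldstein $\delta$-subdifferential of $g(\cdot,y)$ at $x$.*

**Theorem 5.3 (Three or more outer variables).** *There are absolute constants $c,C,\kappa_0$ and thresholds $\epsilon_0(d_1)>0$ such that, for $d_1\ge3$, $\kappa\ge\kappa_0$ and $\epsilon\le\min\{\epsilon_0(d_1),\kappa^{-4}\}$,*
$$\epsilon^{-c\kappa d_1}\le Q(d_1,\kappa,\epsilon)\le\epsilon^{-C\kappa d_1}.$$
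*The lower bound holds with $\mathcal Y=\mathbb R^{d_2}$, with $f$ known in advance, and with $1$-Lipschitz full gradients that the oracle also returns. One may further require either of the following:*

*(a) $g(\cdot,y)$ is a strongly convex quadratic, with Hessian $c_{d_1}I$;*

*(b) $\nabla(g-f)$ is bounded by $\sqrt\epsilon$ and is $\sqrt\epsilon$-Lipschitz.*

**Remark.** In case (b), a zero-sum method applied to $f$ reaches accuracy $2\sqrt\epsilon$ in $\mathrm{poly}(\kappa,1/\epsilon)$ queries. Accuracy $\epsilon$ needs $\epsilon^{-\Omega(\kappa)}$.

**Theorem 5.4 (PPAD-hardness).** *Let $d_1=3$ and $\mathcal Y=\mathbb R^{d_2}$. Suppose $f$, $g$ and their gradients can be approximated in polynomial time, and Assumptions 3.1 and 3.2 are promised. Finding an $\epsilon$-equilibrium is PPAD-hard, even under (a) and with $\kappa,1/\epsilon\le\mathrm{poly}(d_2)$.*

An *$\epsilon$-response* is a map $y:\mathcal X\to\mathcal Y$ with $\|\mathcal G_y(x,y(x))\|\le\epsilon$ for all $x$.

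**Theorem 5.5 (Regularity of responses).** *Under Assumptions 3.1 and 3.2, for $\epsilon\le1/2$ there is an $\epsilon^{-C\kappa}$-Lipschitz $\epsilon$-response. For $d_1=2$, $\kappa\ge\kappa_0$ and $\epsilon\le\min\{\epsilon_0(2),\kappa^{-4}\}$, there is an instance with $\mathcal Y=\mathbb R^{d_2}$ that has no $\epsilon^{-c\kappa}$-Lipschitz $\epsilon$-response.*

**Remark.** Theorem 5.1 therefore cannot be obtained by choosing a regular response and searching a grid.

## 6 The Hard Instance

### 6.1 Coils

The basic object is an almost-PŁ function whose low points form a long chain of distinguishable cells.

**Definition 6.1.** Let $N\ge2$, $D,K\ge1$ and $\eta>0$. An *$(N,D,K,\eta)$-coil* consists of a compact convex set $\mathcal C$ of diameter at most $2$ in a Euclidean space, a function $V_0:\mathcal C\to[0,\infty)$ with $2$-Lipschitz gradient, two zeros $e_\pm$ of $V_0$, and $K$-Lipschitz affine functions $l_0,\dots,l_{N-1}$, such that:

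1. $V_0\le D(\operatorname{sl}V_0)^2+\eta^2$ on $\mathcal C$.
2. At each point of $\mathcal C$, at most two $l_j$ are positive. Where $V_0\le K^{-2}$, their indices differ by at most one and $\max_jl_j\ge1$.
3. Only $l_0$ is positive at $e_-$, and only $l_{N-1}$ is positive at $e_+$.

**Lemma 6.2 (Long coils).** *There are absolute constants $c_0,D_0>0$ such that, for $K^2\ge D\ge D_0$ and any $\eta>0$, an $(N,D,K,\eta)$-coil exists with $N\ge(K^2/D)^{c_0D}$.*

**Lemma 6.3 (Explicit coils).** *For $n\ge2$ and $\eta\in(0,1]$, there is a coil in $\mathbb R^n$ with $N=2^n$, $K=\mathrm{poly}(n)$ independent of $\eta$, and $D=\mathrm{poly}(n,1/\eta)$. Its domain is a box. The value $V_0$, its gradient and the list of positive $l_j$ are computable in polynomial time.*

### 6.2 The Game

Fix a coil and define
$$V(z):=\min_{w\in\mathcal C}\{V_0(w)+2\|z-w\|^2\},\qquad R_\pm(z):=12\|z-e_\pm\|^2.$$
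For $z\in\mathcal C$, write $R=R_+(z)$ if $t\ge0$ and $R=R_-(z)$ if $t<0$. Let
$$H(t,z):=\begin{cases}R-(R-V)(1-t^2/R)_+^2,&-7\le t\le7,\\ 12\|z-e_+-\sigma(t-7)(e_--e_+)\|^2,&7\le t\le8,\end{cases}\tag{1}$$
where the first expression is $0$ when $R=0$. Extend $H$ with period $15$ in $t$. Along the low points of $H$, the variable $z$ rests at $e_-$ for $t<0$, traverses the whole coil at $t=0$, rests at $e_+$ for $t>0$, and then returns along a straight line.

Let $k=d_1-1$ and fix a smooth embedding $\tau:(\mathbb R/15\mathbb Z)^k\to\operatorname{int}\mathcal X$. One exists by induction: place a torus in an open half-space and rotate it about the boundary hyperplane. Let $\theta$ be a smooth left inverse of $\tau$ on a tubular neighborhood $U$. Fix a cutoff $\omega:\mathbb R^{d_1}\to[0,7]$ with Lipschitz gradient, equal to $0$ near the torus and to $7$ outside a compact subset of $U$.

The inner variable is $y=(u,z_1,\dots,z_k)$. On $Z:=\mathbb R^k\times\mathcal C^k$ put
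$$W_0(x,y):=\sum_{i=1}^k\Big(\sqrt{H(\theta_i(x)+u_i,z_i)}-2\eta-\omega(x)\Big)_+^2,$$
with $W_0=0$ for $x\notin U$. For unconstrained $y$ and a large absolute constant $\ell\ge1$, put
$$W(x,y):=\min_{\hat y\in Z}\{W_0(x,\hat y)+\ell\|y-\hat y\|^2\}.\tag{2}$$

A labeling $\lambda$ enters only through the outer player's target $B$:
$$\chi_j(z):=\sigma(3l_j(z)-1)\,\sigma\big(2-18K^2\operatorname{dist}^2(z,\mathcal C)\big),$$
$$\Lambda(y):=2^{-k}\sum_p\lambda(p)\prod_{i=1}^k\chi_{p_i}(z_i),\qquad B(y):=\tau\big(K^{-2}\Lambda(y)-u\big).$$
Up to scaling, the game is $f=-W$ and $g=\frac12\|x-B(y)\|^2$.

**Proposition 6.4.** *There is $c_k>0$ such that the following hold when $\eta=\zeta:=c_kK^{-2}$.*

1. *$\nabla W$ is $C_k$-Lipschitz, $\nabla_yW$ is $C$-Lipschitz in $y$, $\min_yW(x,y)=0$, and $W\le CD\|\nabla_yW\|^2$.*
2. *The Jacobian of $B$ is bounded by $C_k$ and is $C_k$-Lipschitz. Evaluating $B$ and its Jacobian takes at most $2^k$ labels.*
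3. *If $W(x,y)\le\zeta^2$ and $\|x-B(y)\|\le\zeta$, then $\{p:\prod_i\chi_{p_i}(z_i)>0\}$ is a solution of $\lambda$.*

**Remark.** The inner player can change the phase $\theta(x)+u$ freely, which is why its problem is PŁ for every $x$. The outer player undoes that change by moving around the torus. Labelings are hard from $k=2$ on, and a two-dimensional torus first fits in three dimensions.

## 7 Conclusion

Outside zero-sum games, the PŁ condition preserves polynomial query complexity for two outer variables and fails to do so for three. Our lower bounds have two restrictions. They use the unbounded coordinates $u$, so the case $d_1\ge3$ with compact $\mathcal Y$ remains open. The sharp exponent in Theorem 5.3 also uses a very large inner dimension and a very small absolute constant, whereas Theorem 5.4 has polynomial dimension.

## REFERENCES

Anonymous. ZOFOSGDA: A hybrid method for nonsmooth nonconvex-nonconcave minimax optimization. Under review at ICLR, 2027.

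M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

Y. Chao and J. Etesami. Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition. arXiv:2602.11835, 2026.

X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 2008.

X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 2009.

X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; *FOCS*, 2007.

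I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 2013.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

E. Keller and L. Segel. Initiation of slime mold aggregation viewed as an instability. *Journal of Theoretical Biology*, 1970.

G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics*, 2018.

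T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

A. Robey, F. Latorre, G. Pappas, H. Hassani, and V. Cevher. Adversarial training should be cast as a non-zero-sum game. *ICLR*, 2024.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

## A Structural Distinction from Prior Work

Exponentially long valleys are familiar from Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). A coil must also have no stationary point above a prescribed level anywhere in its domain. For Lemma 6.3 we arrange this around the reflected Gray code. For Lemma 6.2 we borrow the principle of the Keller–Segel (1970) model, in which heavy clusters contract and light ones diffuse. The use of Moreau envelopes to preserve a Łojasiewicz inequality is standard (Li & Pong, 2018). We include the quantitative version we need.

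## B Proof Roadmap

1. **Inner geometry.** Appendix C analyzes inner ascent and constructs the two coils.
2. **From a coil to a game.** Appendix D shows that the periodic extension, the thresholding and the envelope lose only absolute constants in the condition number.
3. **Main guarantees.** Appendix E proves the upper bounds and combines Proposition 6.4 with Facts 3.3 and 3.4.

## C Proofs for Problem Geometry

### C.1 Proof of Lemma 4.2

By smoothness, an ascent step raises $f$ by at least $\frac12\|\mathcal G_y\|^2$. Hence $\|\mathcal G_y\|^2\le2\Delta\le\kappa\|\mathcal G_y\|^2$, and each step multiplies $\Delta$ by at most $1-1/\kappa$. This gives (1).

In (2), the initial gap is at most $2\kappa\zeta^2$, so the final gap is at most $\zeta^2/2$. The squared step lengths sum to at most $4\kappa\zeta^2$, and Cauchy–Schwarz bounds the displacement. Statement (3) follows because projection is nonexpansive. □

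### C.2 Proof of Lemma 6.2

Set $J=4000$, $\alpha=2^{-J-10}$ and $q=c_0D$. The constant $c_0\le1/128$ is chosen below, and $D_0:=J/c_0$, so that $q\ge J$. Let $n$ be large in terms of $D,K,\eta$.

**The space.** Let $\mathcal C$ be the simplex of probability measures on $\Omega=\{0,\dots,2^{n-1}-1\}$. A *window of level $i$* is a set of $2^i$ consecutive integers, for $0\le i\le n$. For signed measures on $\Omega$, put
$$\langle\mu,\nu\rangle_i:=2^{-i}\sum_{I\text{ of level }i}\mu(I)\nu(I)=\sum_{s,s'}\mu_s\nu_{s'}\big(1-2^{-i}|s-s'|\big)_+.$$
We use the inner product $\sum_iw_i\langle\cdot,\cdot\rangle_i$ with $w_i:=q^{-1}2^{-(n-i)/q}$. Geometric summation gives
$$\sum_{i\le j}w_i\le2qw_j,\qquad\sum_{i\ge j}w_i2^{j-i}\le4w_j.\tag{3}$$
Thus $0\le\langle\mu,\nu\rangle\le2$ on $\mathcal C$, and $\operatorname{diam}\mathcal C\le2$. Counting the windows that contain exactly one of two points shows that, for $S\sim\mu$ and $S'\sim\nu$,
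$$\|\mu-\nu\|_i^2\le2^{-i}\sum_I|\mu(I)-\nu(I)|\le2\,\mathbb E\min\{1,2^{-i}|S-S'|\}.\tag{4}$$

**The function.** Let $\psi(p)=(p-\frac23)_+^2$ and $\phi(p)=\frac p9-\psi(p)-\frac\alpha2p(1-p)$. Define
$$V_0(\mu):=\sum_iw_i2^{-i}\sum_{I\text{ of level }i}\phi(\mu(I)).$$
Since $\phi'$ is $2$-Lipschitz, so is $\nabla V_0$. On $[0,1]$,
$$p(1-p)/10\le\phi(p)\le\min\{p,1-p\}.\tag{5}$$
So $V_0\ge0$, and $V_0$ vanishes at point masses. Let $e_-$ and $e_+$ be the point masses at the first and last points of $\Omega$. For a direction $\xi$ of total mass zero, the linear part of $\phi$ contributes nothing, and
$$\langle-\nabla V_0(\mu),\xi\rangle=\sum_iw_i2^{-i}\sum_I\psi'(\mu(I))\xi(I)-\alpha\langle\mu,\xi\rangle.\tag{6}$$

**A test direction.** Fix $\mu\in\mathcal C$. Write it as the image of the uniform distribution on $(0,1)$ under a nondecreasing map. Let $a\le m\le b$ be the values of this map at $0.1$, $0.5$ and $0.9$. Let $\rho$ be the image of the uniform distribution on $(0.9,1)$. Then $\mu([a,b])\ge0.8$, $\mu\ge\rho/10$, and every window of mass above $1/2$ contains $m$.

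Choose $j$ with $2(b-a+1)\le2^j<4(b-a+1)$, so that $1\le j\le n$. Let $\nu$ be uniform on the integers in $[m,b]$. The direction $\nu-\rho$ is feasible at $\mu$. For $S\sim\rho$, set
$$\vartheta_i:=\mathbb E\min\{1,2^{-i}(S-b)\},\qquad E:=\sum_{i\ge j}w_i\vartheta_i,\qquad F:=\sum_{i<j}w_i\|\rho\|_i^2,$$
$$A:=4w_j+\sum_{i<j}w_i\min\Big\{1,\frac{2^i}{b-m+1}\Big\}.$$
By (3), $A\le3qw_j$. If $b-m\ge(b-a)/2$, then $b-m+1>2^j/8$, and hence $A\le12w_j$.

We estimate (6) for $\xi=\nu-\rho$ in three parts.

*The $\psi'$ terms.* Each is nonnegative. Indeed, $\psi'(\mu(I))>0$ forces $m\in I$. If also $\rho(I)>0$, then $I\supseteq[m,b]$ and $\nu(I)=1$.

For $i\ge j$, take a window with right endpoint $r\in[b,b+2^{i-1})$. It contains $[a,b]$, so $\psi'(\mu(I))\ge4/15$ and $\xi(I)=\Pr(S>r)$. These probabilities sum over $r$ to $\mathbb E\min\{S-b,2^{i-1}\}\ge2^{i-1}\vartheta_i$. The $\psi'$ terms therefore total at least $E/8$.

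*Levels $i\ge j$.* By (4), both $|\langle\mu,\xi\rangle_i|$ and $\|\xi\|_i^2$ are at most $2\vartheta_i+2^{j-i}$. By (3), their weighted sums are at most $2E+4w_j$.

*Levels $i<j$.* The triangular kernel sums to $2^i$. So both $\langle\mu,\nu\rangle_i$ and $\|\nu\|_i^2$ are at most $\min\{1,2^i/(b-m+1)\}$. Moreover, $\langle\mu,\rho\rangle_i\ge\|\rho\|_i^2/10$ and $\|\xi\|_i^2\le\|\nu\|_i^2+\|\rho\|_i^2$.

Together these give
$$\langle-\nabla V_0,\xi\rangle\ge\frac{E+\alpha F}{10}-\alpha A,\qquad\|\xi\|^2\le2E+F+A.$$
If $E+\alpha F\ge20\alpha A$, the first quantity is at least $(E+\alpha F)/20$ and the second is at most $3(E+\alpha F)/\alpha$. Thus
$$E+\alpha F\ge20\alpha A\quad\Longrightarrow\quad(\operatorname{sl}V_0)^2\ge\frac{\alpha(E+\alpha F)}{1200}.\tag{7}$$
In all cases, $E\le qw_j+C(\operatorname{sl}V_0)^2$. The mirror argument gives the same bound for the quantity $E'$ defined from the lowest tenth of $\mu$.

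**Property (1).** By (5), each level contributes at most $w_i$ to $V_0$. For $i\ge j$ we use instead $\phi(\mu(I))\le|\mu(I)-\mathbf 1_{m\in I}|$ together with (4). This yields
$$V_0\le2qw_j+4w_j+E+E'\le5qw_j+C(\operatorname{sl}V_0)^2.\tag{8}$$
If $j\le J$, then $5qw_j\le5\cdot2^{-(n-J)/q}\le\eta^2$ for large $n$.

Suppose $j>J$. By symmetry we may assume $b-m\ge(b-a)/2$, so $A\le12w_j$. We claim that $E+\alpha F\ge240\alpha w_j$.

If $\vartheta_j\ge2^{-J-2}$, then $E\ge256\alpha w_j$. Otherwise, Markov's inequality puts at least half of $\rho$ in $[b,b+2^{j-J-1})$. For each of the $J$ levels $j-J\le i<j$, we then have $\|\rho\|_i^2\ge1/8$ and $w_i\ge w_j/2$. Hence $F\ge250w_j$, which proves the claim.

Now (7) gives $w_j\le C(\operatorname{sl}V_0)^2$. With (8), we obtain $V_0\le Cq(\operatorname{sl}V_0)^2+\eta^2$ in both cases. Choose $c_0\le1/C$.

**Properties (2) and (3).** Let $i$ be the least level with $w_i\ge64/K^2$, and put $L=2^i$. For large $n$, we have $n-i=\lfloor q\log_2(K^2/(64q))\rfloor$. Divide $\Omega$ into $N=2^{n-i-3}$ consecutive blocks of length $4L$. Then
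$$N\ge\tfrac1{16}(2K^2/D)^q\ge2(K^2/D)^q.$$
Let $\Omega_r$ be block $r$ enlarged by $L$ on each side, and define
$$l_r(\mu):=\frac3L\sum_{I\text{ of level }i,\ I\cap\Omega_r\ne\emptyset}\mu(I)-\frac32.$$
The sum has fewer than $7L$ terms. By Cauchy–Schwarz, $l_r$ has Lipschitz constant at most $3\sqrt{7/w_i}\le K$.

If $l_r(\mu)>0$, more than half of $\mu$ lies at distance less than $2L$ from block $r$. These neighborhoods are disjoint for nonadjacent blocks. So positive indices differ by at most one, and only the end indices can be positive at $e_\pm$.

Finally, suppose $V_0(\mu)\le K^{-2}$. For independent $S,S'\sim\mu$, (5) gives
$$\Pr(|S-S'|\ge L)\le1-\|\mu\|_i^2\le10V_0/w_i<1/6.$$
So some point of $\Omega$ has at least $5/6$ of the mass within distance $L$. If $r$ is its block, then $l_r(\mu)\ge1$. □

### C.3 Proof of Lemma 6.3

We work on $[0,1]^n$ and rescale at the end. Let $e_m$ be the last coordinate vector of $\mathbb R^m$. The Gray path from $0$ to $e_m$ is defined by
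$$\Gamma_1=[0,1],\qquad\Gamma_{m+1}=(\Gamma_m\times\{0,1\})\cup(\{e_m\}\times[0,1]).$$
It visits all vertices of the cube. Let $v_0,\dots,v_{N-1}$ be their order on $\Gamma_n$.

Put $a_m=4w_m(1-w_m)$, $\delta_m=\min\{w_m,1-w_m\}$ and $\varphi(r)=1-(1-2r)_+^2$. The distance $r_m=\|(w_1,\dots,w_m)-e_m\|_1$ is affine on the cube. Define
$$P_m=m^2\varphi(r_m)+r_m,\qquad U_1=0,\qquad U_{m+1}=(1-a_{m+1})U_m+a_{m+1}P_m.$$
With $\pi_m=\prod_{i=m+1}^n(1-a_i)$, we have
$$U_n=\sum_{m=2}^n\pi_ma_mP_{m-1}.\tag{9}$$
So $U_n$ vanishes at the vertices, and its value, gradient and smoothness are polynomially bounded. The same holds for each $U_m$.

In the corresponding expansion of $U_m$, the coefficients sum to $1-\prod_{i=2}^m(1-2\delta_i)^2\le\varphi(r_m)$. Also $P_i\le m^2$ for $i<m$. Therefore
$$P_m-U_m\ge r_m.\tag{10}$$

For $0<\vartheta\le1/(20n)$, let $m$ be the largest index with $\delta_m>\vartheta$, or $m=1$ if there is none. Then $\pi_m\ge4/5$.

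**Properties (2) and (3).** Take $\vartheta=1/(20n)$. Round the coordinates after $m$, and replace those before $m$ by $e_{m-1}$. The result lies on $\Gamma_n$, within $\ell_1$-distance $1/20+r_{m-1}$ of $w$, where $r_0=0$. By (9), $U_n\ge\vartheta r_{m-1}$. So $U_n\le\vartheta/20$ puts $w$ within $\ell_1$-distance $1/10$ of an edge of $\Gamma_n$.

Let $l_j$ be the affine extension of $(0.9-\|w-v_j\|_1)/0.3$. Two vertices with positive $l_j$ are adjacent in the cube, so there are at most two. They can be listed by checking a nearest vertex and its neighbors. Within distance $1/10$ of an edge, only its endpoints can have positive $l_j$, and one of them has $l_j\ge1$. Take $e_-=v_0$ and $e_+=v_{N-1}$.

**Property (1).** Suppose $U_n(w)\ge\beta$ with $\beta\in(0,1]$. Take $\vartheta=\beta/\mathrm{poly}(n)$ sufficiently small. The remainder $U_n-\pi_mU_m$ and its gradient in the first $m$ coordinates are at most $\vartheta\,\mathrm{poly}(n)$. Hence $U_m\ge\beta/2$ and $m\ge2$. Since $U_m\le P_{m-1}\le5n^2r_{m-1}$, we get $r_{m-1}\ge\beta/(10n^2)$.

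Let $M=\mathrm{poly}(n)\ge1$ bound $\|\nabla U_{m-1}\|$. There are two cases.

- If $1-a_m\ge1/(4M)$, then (10) gives $|\partial_mU_m|\ge4\sqrt{1-a_m}\,r_{m-1}\ge2r_{m-1}/\sqrt M$. The coordinate $w_m$ is interior, so it can move in either direction.
- Otherwise, move the first $m-1$ coordinates toward $e_{m-1}$ at unit speed. Then $P_{m-1}$ decreases at rate at least $1$, so $U_m$ decreases at rate at least $3/4-1/4$.

The remainder is negligible by the choice of $\vartheta$. Thus $\operatorname{sl}U_n\ge\beta/\mathrm{poly}(n)$. Shrinking the cube by a factor $n$ and dividing $U_n$ by a suitable polynomial gives the coil. □

## D Technical Lemmas for the Lower Bound

### D.1 Envelopes

**Lemma D.1.** *Let $h(x,z)\ge0$ be defined for $z$ in a closed convex set $Z$. Suppose $\nabla h$ is $\ell'$-Lipschitz and $\nabla_zh$ is $\ell$-Lipschitz in $z$. Let $\hat h(x,z)=\min_{w\in Z}\{h(x,w)+\ell\|z-w\|^2\}$, with minimizer $\hat z$. Then:*

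1. *$\nabla_z\hat h=2\ell(z-\hat z)$ is $6\ell$-Lipschitz in $z$, and $\nabla\hat h$ is Lipschitz with a constant depending only on $\ell,\ell'$.*
2. *If $h\le M(\operatorname{sl}_zh)^2+\eta^2$, then $\hat h\le(M+\frac1{4\ell})\|\nabla_z\hat h\|^2+\eta^2$.*

*Proof.* The minimized function is $\ell$-strongly convex. Its optimality conditions show that $\hat z$ is $2$-Lipschitz in $z$ and $(\ell'/\ell)$-Lipschitz in $x$. Danskin's formula $\nabla\hat h=(\nabla_xh(x,\hat z),2\ell(z-\hat z))$ then gives (1). Optimality also gives $\operatorname{sl}_zh(x,\hat z)\le\|\nabla_z\hat h\|$. Substituting in $\hat h=h(x,\hat z)+\|\nabla_z\hat h\|^2/(4\ell)$ proves (2). □

In particular, $V$ is nonnegative with $12$-Lipschitz gradient on the whole space, and it vanishes at $e_\pm$. For $z\in\mathcal C$, the direction $-\nabla V=4(\hat z-z)$ is feasible. So on $\mathcal C$,
$$\operatorname{sl}V=\|\nabla V\|,\qquad\|\nabla V\|^2\le24V,\qquad V\le2D\|\nabla V\|^2+\eta^2,$$
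$$V\le R_\pm/2,\qquad\|\nabla V\|\le\|\nabla R_\pm\|/2,\qquad\|\nabla R_\pm\|^2=48R_\pm,\qquad R_\pm\le48.\tag{11}$$

### D.2 The Periodic Extension

**Lemma D.2.** *On $\mathbb R\times\mathcal C$, the gradient of $H$ is $C$-Lipschitz, and*
$$0\le H\le48,\qquad\|\nabla H\|^2\le CH,\qquad H\le CD(\operatorname{sl}H)^2+\eta^2.$$
*For $|t|\le7$, we also have $H\ge V+\frac12\min\{t^2,R\}$.*

*Proof.* For $7\le t\le8$, $H$ is a multiple of the squared distance to a moving point of $\mathcal C$, and the claims are immediate. The two formulas in (1) match to first order at their endpoints, since $R_\pm<49$.

Let $|t|\le7$ and $R>0$. Put $s=\min\{1,t^2/R\}$. Then
$$H=V+s(2-s)(R-V),\qquad\partial_tH=4t(1-s)(1-V/R),$$
$$\nabla_zH=(1-s)^2\nabla V+\beta\nabla R,\qquad\beta:=s^2+2s(1-s)V/R\in[s^2,s].$$
It follows that $V+\frac12\min\{t^2,R\}\le H\le\min\{R,V+2t^2\}$. With (11), this gives $\|\nabla H\|^2\le CH$. Where $R=0$, both $H$ and its gradient vanish.

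On $\{t^2<R\}$, the functions $s$ and $V/R$ are bounded and have gradients $\mathcal O(R^{-1/2})$. They multiply $t$, $\nabla V$ and $\nabla R$, which are Lipschitz and of size $\mathcal O(R^{1/2})$. So $\nabla H$ has a bounded local Lipschitz constant there. On $\{t^2\ge R\}$ we have $H=R$. The gradient is continuous across $t^2=R$ and across $t=0$, and hence is $C$-Lipschitz.

It remains to bound the slope. If $s\ge1/2$, moving $z$ toward the zero of $R$ gives
$$\operatorname{sl}H\ge\tfrac14\|\nabla R\|-\tfrac14\|\nabla V\|\ge\tfrac18\|\nabla R\|,$$
so $H\le R\le2(\operatorname{sl}H)^2$.

If $s<1/2$, then $\operatorname{sl}H\ge|\partial_tH|\ge|t|$. Moving $z$ along $-\nabla V$ gives
$$\operatorname{sl}H\ge\tfrac14\|\nabla V\|-s\|\nabla R\|\ge\tfrac14\|\nabla V\|-7|t|.$$
Thus $\|\nabla V\|\le32\operatorname{sl}H$, and $H\le V+2t^2\le CD(\operatorname{sl}H)^2+\eta^2$. □

### D.3 Reading a Grid Cell

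If $\chi_j(z)>0$, then $\operatorname{dist}(z,\mathcal C)<1/(3K)$, and $l_j$ is positive at every point within $1/(3K)$ of $z$. So at most two $\chi_j$ are nonzero at any point of the space.

**Lemma D.3.** *Let $\eta=\zeta\le1/(20K)$, $\omega(x)=0$ and $W(x,y)\le\zeta^2$. Let $\hat y=(\hat u,\hat z)$ be the minimizer in (2). Then $\|y-\hat y\|\le\zeta$. If $\theta_i(x)+\hat u_i$ has a representative $t\in[-7,7]$, then:*

1. *The indices of the nonzero $\chi_j(z_i)$ differ by at most one, and some $\chi_j(z_i)$ equals $1$.*
2. *If $t>5\zeta$, only $\chi_{N-1}(z_i)$ is nonzero. If $t<-5\zeta$, only $\chi_0(z_i)$ is nonzero.*

*Proof.* By (2), $\|y-\hat y\|\le\zeta$ and $W_0(x,\hat y)\le\zeta^2$. So $H(t,\hat z_i)\le9\zeta^2$, and Lemma D.2 gives $V(\hat z_i)\le9\zeta^2$. There is therefore $w\in\mathcal C$ with $V_0(w)\le9\zeta^2\le K^{-2}$ and $\|z_i-w\|\le4\zeta\le1/(5K)$. Definition 6.1(2) gives (1).

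If $|t|>5\zeta$, then $\min\{t^2,R\}\le18\zeta^2$ forces $R\le18\zeta^2$. So $z_i$ is within $3\zeta$ of the corresponding point $e_\pm$, and Definition 6.1(3) gives (2). □

### D.4 Proof of Proposition 6.4

**Part 1.** For $r\ge2\eta$, consider $\Psi(t,z,r)=(\sqrt{H(t,z)}-r)_+^2$. Where $\sqrt H>r$,
$$\nabla_{t,z}\Psi=(1-r/\sqrt H)\nabla H,\qquad\partial_r\Psi=-2(\sqrt H-r).$$
Since $\|\nabla H\|^2\le CH$, these expressions are bounded and have local Lipschitz constant $C$. They vanish continuously on the boundary of this region. So $\nabla\Psi$ is bounded and $C$-Lipschitz.

In the same region $H>4\eta^2$, and Lemma D.2 gives $H\le CD(\operatorname{sl}H)^2$. Multiplying by $(1-r/\sqrt H)^2$ yields
$$\Psi\le CD(\operatorname{sl}_{t,z}\Psi)^2,$$
with no additive error. This inequality is trivial outside the region.

For fixed $x$, $W_0$ is a sum of translates of such functions in disjoint blocks of variables. So $\nabla_yW_0$ is $C$-Lipschitz in $y$ and $W_0\le CD(\operatorname{sl}_yW_0)^2$, with $C$ independent of $k$. Since $\sqrt H<7$, $W_0$ vanishes for $x$ outside a compact subset of $U$. The chain rule then shows that its full gradient is $C_k$-Lipschitz. It also vanishes at $u=-\theta(x)$, $z_i=e_-$. Lemma D.1 transfers these properties to $W$.

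**Part 2.** Each $\nabla\chi_j$ is bounded by $CK$, is $CK^2$-Lipschitz, and vanishes wherever $\chi_j$ does. At most $2^k$ terms of $\Lambda$ are nonzero at a point. So $K^{-2}\Lambda$ has a $C_k$-bounded, $C_k$-Lipschitz Jacobian, and so does $B$.

**Part 3.** Take $c_k$ small. Then $x$ is close to the torus, so $\omega(x)=0$. For each $i$, the phase $\theta_i(x)+\hat u_i$ has a representative $t_i$ with
$$|t_i-K^{-2}\Lambda_i(y)|\le C_k\zeta.$$
Since $|\Lambda_i|\le1$, Lemma D.3 applies. The grid points of positive weight lie in one unit cube, and one of them has weight $1$.

Suppose $0$ is outside the convex hull of their labels. There are finitely many possible label sets. So $|\Lambda_i|\ge c_k'$ for some $i$, where $c_k'>0$ does not depend on the choice of $c_k$.

Say $\Lambda_i>0$. For small $c_k$, we get $t_i>5\zeta$. By Lemma D.3(2), every point of positive weight has $p_i=N-1$, and therefore $\lambda_i(p)\le0$. This contradicts $\Lambda_i>0$. The negative case is symmetric. □

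## E Proofs of the Main Results

### E.1 Proof of Theorem 5.1

Changing $x$ by at most $\zeta$ changes $\mathcal G_y$ by at most $\zeta$. By Lemma 4.2(1)–(2), every point of every column therefore has $\|\mathcal G_y\|\le\zeta$, and consecutive points are within $3\zeta\sqrt{\kappa m}$.

Let $\widehat{\mathcal G}$ be the outer mapping computed from the possibly inexact gradient. We compute it once per point. It satisfies $\widehat{\mathcal G}_i\ge0$ when $x_i=1$ and $\widehat{\mathcal G}_i\le0$ when $x_i=-1$. So $i$-positive points have $\widehat{\mathcal G}_i\ge0$, and all other points have $\widehat{\mathcal G}_i\le0$.

Every column starts with color $0$ and ends with color $1$ or $2$. The column at $-1$ has no color $2$, so its parity is odd. The column at $1$ has no color $1$, so its parity is even. Bisection preserves a pair of different parities.

In the final ladder, neither the bottom nor the top rung has colors $\{0,1\}$. Its boundary thus has an odd number of $\{0,1\}$-edges. Each interior edge belongs to two triangles, so some triangle has exactly one such edge. That triangle has all three colors.

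A column uses $T$ ascent steps. By Lemma 4.2(3), the two points of each rung are within $\zeta$. So the triangle has diameter at most $4\zeta\sqrt{\kappa m}=\epsilon/12$. Each coordinate of $\widehat{\mathcal G}$ is nonnegative at one of its vertices and nonpositive at another. Since $\mathcal G_x$ is $3$-Lipschitz, each coordinate of $\mathcal G_x$ has absolute value at most $\epsilon/4+\epsilon/4$ at every vertex. The output is an $\epsilon$-equilibrium.

There are $\mathcal O(T)$ columns, each costing $\mathcal O(T)$ queries, and $T=\widetilde{\mathcal O}(\kappa^2/\epsilon)$. □

### E.2 Proof of Corollary 5.2

Let $g_\delta$ be the average of $g$ over the $\delta$-ball in $x$. For $v$ uniform on the unit sphere,
$$\nabla_xg_\delta=(d_1/\delta)\,\mathbb E[g(x+\delta v,y)v].$$
This gradient is $(2L/\delta)$-Lipschitz in $(x,y)$, and it belongs to the Goldstein $\delta$-subdifferential (Lin et al., 2022). Apply Theorem 5.1 to the loss $\gamma g_\delta$ with accuracy $\min\{1,\gamma\}\epsilon$.

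The symmetric two-point estimator is unbiased and has second moment at most $4L^2$. By Chebyshev's inequality and a union bound, polynomially large fresh batches make all outer gradients accurate enough with probability at least $2/3$. □

### E.3 Proof of Theorem 5.3

**Upper bound.** Let $y(x)$ be the result of $T=\lceil\kappa\ln(2/\epsilon^2)\rceil$ ascent steps from $y_0$. By Lemma 4.2, this is a $(2^T-1)$-Lipschitz $\epsilon$-response. By Brouwer's theorem, the map $x\mapsto\mathcal G_x(x,y(x))$ has a zero in $\mathcal X$. This map is $3\cdot2^T$-Lipschitz, so a grid of $(C\sqrt{d_1}2^T/\epsilon)^{d_1}$ points contains an $\epsilon$-equilibrium. Each point costs $T+1$ queries.

**Lower bound.** Take $D=\kappa/C_1$, where $C_1\ge1$ is a large absolute constant. Take $K=\epsilon^{-1/6}$ and $\eta=\zeta=c_k\epsilon^{1/3}$. Since $D\le\epsilon^{-1/4}$, Lemma 6.2 gives a coil with
$$N\ge\epsilon^{-c_0D/12}.\tag{12}$$
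Define
$$f(x,y)=-\frac{a^2}{C_2}W(x,y/a),\qquad g_0(x,y)=\frac b2\|x-B(y/a)\|^2.\tag{13}$$
Choose the absolute constant $C_2$ so that $\nabla_yf$ is $\frac14$-Lipschitz in $y$. This choice does not depend on $a$. Next choose $a$, and then $b\le1$, small in terms of $k$. We can ensure that both full gradients are $\frac12$-Lipschitz on $\mathcal X\times\mathbb R^{d_2}$, that $\|\nabla g_0\|\le1$, and that $\Delta(x,y_0)\le1$ for a fixed $y_0\in aZ$.

The scaling by $a$ does not change the PŁ constant. By Proposition 6.4(1), Assumption 3.2 holds once $C_1$ is large. We use $g=g_0$ for (a) and $g=f+\sqrt\epsilon\,g_0$ for (b).

Let $(x,ay)$ be an $\epsilon$-equilibrium. The PŁ inequality gives $W(x,y)\le C_kD\epsilon^2$. In case (a), the gradient step stays in $\mathcal X$, so $\mathcal G_x=b(x-B(y))$.

In case (b), $\mathcal G_x$ differs from $\sqrt\epsilon\,b(x-B(y))$ by at most $\|\nabla_xf\|$. Since $W$ is nonnegative with $C_k$-Lipschitz gradient on the whole space, $\|\nabla_xf\|\le C_k\sqrt W$. In both cases, for $\epsilon\le\epsilon_0(d_1)$,
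$$\sqrt{W(x,y)}+\|x-B(y)\|\le C_k\sqrt{D\epsilon}\le C_k\epsilon^{3/8}\le\zeta.$$
Proposition 6.4(3) then yields a solution of the labeling.

The function $f$ does not depend on the labeling, and a query to $g$ or its gradient uses at most $2^k$ labels. Run a $Q$-query algorithm, check its output, and repeat until it succeeds. For the labelings of Fact 3.3, this finds a zero in at most $2^{k+1}(Q+1)$ expected queries. Hence
$$Q+1\ge2^{-k-1}(N/C^k)^{k-1}.$$
Since $k-1=d_1-2\ge d_1/3$, the bound follows from (12). □

### E.4 Proof of Theorem 5.4

Use (13) with $g=g_0$, $k=2$, a labeling from Fact 3.4, and the coil of Lemma 6.3 with $\eta=c_kK^{-2}$. Then $d_2=2n+2$ and $\kappa=C_1D=\mathrm{poly}(n)$. As above, for $\epsilon=c\zeta/\sqrt D$ every $\epsilon$-equilibrium yields a solution of the labeling.

Take $\tau$ to be a torus of revolution, and build $\omega$ from $\sigma$ and the squared distance to it. The two envelopes are strongly convex problems with bounded condition number over products of intervals. Projected gradient descent evaluates them and their gradients in time polynomial in the input length and the number of requested bits. The nonzero $\chi_j(z)$ are among those with $l_j(\mathcal P_{\mathcal C}z)>0$, which Lemma 6.3 lists. So both evaluation and decoding take polynomial time. □

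### E.5 Proof of Theorem 5.5

The upper bound was shown in Appendix E.3. For the lower bound, use the function $f$ of that section with $k=1$. Suppose it has an $M$-Lipschitz $\epsilon$-response with $M\ge1$.

Restrict the response to the circle $x=\tau(s)$ and undo the scaling. This gives a $15$-periodic, $CM$-Lipschitz path $(u(s),z(s))$ along which $W\le\zeta^2$. The minimizer in (2) is continuous and periodic, and $|\hat u-u|\le\zeta$. Hence $t(s)=s+\hat u(s)$ passes from $-7$ to $7$, without leaving $[-7,7]$, on some interval of length at most $CM$.

On that interval, Lemma D.3 shows that
$$I(s):=\frac{\sum_jj\,\chi_j(z(s))}{\sum_j\chi_j(z(s))}$$
goes from $0$ to $N-1$, with denominator at least $1$. Near any parameter value only three consecutive indices occur, so $I$ is $CKM$-Lipschitz. Therefore $N-1\le CKM^2$. With $K=\epsilon^{-1/6}$ and (12), this gives $M>\epsilon^{-c\kappa}$ for $\kappa\ge\kappa_0$ and small $\epsilon$. □
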